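\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{natbib,times,booktabs,microtype}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\fim}{\mathcal{I}}
\newcommand{\efim}{\hat{\mathcal{I}}}
\newcommand{\risk}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle_S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}

\title{On the Optimal Variance of Fisher Information Estimators\\for Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher information matrix (FIM) of a deep network is usually estimated from random gradients or Hessians. We ask how small the variance of \emph{any} estimator can be, given $N$ gradients or Hessian-vector products to spend on $M$ inputs. For each network, we answer with a formula in the spectra of the per-input FIMs. One unbiased, positive semidefinite estimator attains it on every network, once $N$ exceeds $M$ plus an effective dimension. No estimator does better, even if it knows each per-input FIM within a factor of two. These statements match up to logarithmic factors in the budget. Over networks of effective dimension $d$, we also determine the optimal worst-case relative variance up to absolute constants. It is $\min\{M,d\}/N$ with gradients and $\min\{M/N,\,Md/N^2,\,M^2d^2/N^3\}$ with Hessian-vector products. Thus second-order derivatives beat the Monte Carlo rate, while gradients cannot. When $N$ exceeds $M+d$ by logarithmic factors, the same rates are optimal for the Cram\'er-Rao bound.
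\end{abstract}

\section{Introduction}

Fisher information describes how strongly a statistical model responds to a change of its parameters. It is the metric behind the natural gradient, and its inverse is the Cram\'er-Rao lower bound (CRLB)~\citep{amari}. For a predictor $p(\bm y\,|\,\bm x,\bm\theta)$ and inputs $\bm x_1,\dots,\bm x_M$, the Fisher information matrix (FIM) has the two representations
\begin{equation}\label{eq:fim}
\fim=\frac1M\sum_{i=1}^M\E\left(\frac{\partial\ell_i}{\partial\bm\theta}\frac{\partial\ell_i}{\partial\bm\theta^\T}\right)
=\frac1M\sum_{i=1}^M\E\left(-\frac{\partial^2\ell_i}{\partial\bm\theta\partial\bm\theta^\T}\right),
\end{equation}
where $\ell_i=\log p(\bm y\,|\,\bm x_i,\bm\theta)$ and $\bm y$ is drawn from the model. Exact evaluation takes one backward pass for every pair of an input and an output unit. Sampling $\bm y$ instead gives two unbiased estimators, $\efim_1$ and $\efim_2$.

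\citet{varfim} computed the covariance tensors of both for a single input, handled several inputs by averaging, and proposed variance reduction as a next step. Both covariances decay as $1/N$ in the number of samples, and neither is bounded relative to the FIM. For one parameter and a Bernoulli output with logit $h$ and mean $p$, their formulas give
\[
\frac{\var(\efim_1)}{\fim^2}=\frac{(1-2p)^2}{Np(1-p)},\qquad
\frac{\var(\efim_2)}{\fim^2}=\frac{(h'')^2}{N(h')^4\,p(1-p)}.
\]
Back-propagating Gaussian or sign vectors removes this defect~\citep{cp,sun25}. With $N$ backward passes spread evenly over the inputs, the relative variance is then at most $2M/N$.

All these results concern particular estimators. How much of the variance belongs to the network itself, so that no estimator can remove it? Do the second-order derivatives in \eqref{eq:fim} offer anything that gradients do not? Both answers depend on treating the inputs jointly. Our contributions are as follows.
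\begin{itemize}
\item We define a family of unbiased, positive semidefinite (p.s.d.) estimators that uses both representations (Section~\ref{sec:setting}).
\item We give a formula for the optimal variance of each individual network, and one estimator that attains it, up to logarithmic factors in the budget (Section~\ref{sec:instance}).
\item We determine, without logarithmic factors, the optimal worst-case rates with first- and second-order derivatives (Section~\ref{sec:rate}).
\item We show that these rates are also optimal for the inverse FIM (Section~\ref{sec:crlb}).
\end{itemize}
Section~\ref{sec:related} covers earlier work and Section~\ref{sec:con} concludes. All proofs are in the appendix. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\section{Networks with Exponential Family Output and Their Estimators}\label{sec:setting}

Let $\bm\theta\in\R^D$ be the parameters under study. They may be all the weights, the weights of one layer, or an additive perturbation of hidden representations. The network output $\bm h_i=\bm h_L(\bm x_i;\bm\theta)\in\R^{n_L}$ is the natural parameter of an exponential family with log-partition function $F$. As a function of the sufficient statistic $\bm t$, the log-likelihood is $\ell_i=\bm t^\T\bm h_i-F(\bm h_i)$. By a \emph{network} we mean any such model in which each $\bm h_i$ is $C^2$ near the given $\bm\theta$.

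Write $\bm\eta_i=\nabla F(\bm h_i)$ and $J_i=\partial\bm h_i/\partial\bm\theta$. Factor $\nabla^2F(\bm h_i)=B_iB_i^\T$ with $B_i$ of full column rank. Then
\[
\fim=\sum_{i=1}^M\fim_i,\qquad \fim_i=A_i^\T A_i,\qquad A_i=M^{-1/2}B_i^\T J_i .
\]

We measure cost in calls to automatic differentiation on one input. A \emph{first-order pass} chooses $i$ and any $\bm t\in\R^{n_L}$, and returns the gradient $J_i^\T(\bm t-\bm\eta_i)$. A \emph{second-order pass} also chooses $v\in\R^D$, and returns in addition $J_iv$ and
\[
\frac{\partial^2\ell_i}{\partial\bm\theta\partial\bm\theta^\T}\,v
=\sum_a(\bm t-\bm\eta_i)_a\frac{\partial^2\bm h_i^a}{\partial\bm\theta\partial\bm\theta^\T}\,v-M\fim_iv .
\]
Either pass costs a constant number of network evaluations~\citep{pearlmutter}. An \emph{estimator} is any randomized, adaptive algorithm that knows $F$ and the outputs $\bm h_i$ and otherwise sees the network only through passes. Two choices of $\bm t$ suffice for our upper bounds. With $\bm t=\bm\eta_i+M^{-1/2}B_ig$ and $g$ standard Gaussian, the gradient has law $\mathcal N(0,\fim_i)$; we call it a \emph{probe}. With $\bm t=\bm\eta_i$, a second-order pass gives the exact \emph{product} $\fim_iv$.

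The FIM of a deep network is often singular and is used with a known damping matrix $\Lambda\succ0$. Put
\[
G=\fim+\Lambda,\qquad d(\Lambda)=\tr(G^{-1}\fim)\le\rank\fim\le D .
\]
We call $d(\Lambda)$ the \emph{effective dimension}. None of our bounds involves a condition number, so $\Lambda$ may be arbitrarily small.

For symmetric $S$, let $\ip XY=\tr(SXSY)$. On p.s.d.\ matrices this form is nonnegative and increasing in each argument. The \emph{risk} of an estimator is
\begin{equation}\label{eq:risk}
\risk(\efim)=\sup_{S=S^\T\ne0}\frac{\E\,[\tr S(\efim-\fim)]^2}{\ip GG}.
\end{equation}
For an unbiased estimator, $\risk$ is the largest eigenvalue of the 4D covariance tensor in the metric $G$. It does not depend on the coordinates, and it controls every direction and every entry:
\[
\E\,[v^\T(\efim-\fim)v]^2\le\risk\cdot(v^\T Gv)^2,\qquad
\E\,(\efim_{ab}-\fim_{ab})^2\le\risk\cdot G_{aa}G_{bb}.
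\]

Our estimators compute part of each $\fim_i$ exactly from products and sample the rest with probes. Suppose that $\fim_i\Omega_i$ is known for a matrix of directions $\Omega_i$. Put
\[
K_i=\fim_i\Omega_i(\Omega_i^\T\fim_i\Omega_i)^+\Omega_i^\T,\qquad R_i=\fim_i-K_i\fim_i,
\]
with $K_i=0$ if there are no directions. Both $K_i$ and the Nystr\"om approximation $K_i\fim_i$ are known. With $m_i\ge1$ fresh probes $u_{ij}$ of input $i$, define
\begin{equation}\label{eq:est}
\efim=\sum_{i=1}^M\Big(K_i\fim_i+\frac1{m_i}\sum_{j=1}^{m_i}w_{ij}w_{ij}^\T\Big),\qquad w_{ij}=(I-K_i)u_{ij}.
\end{equation}

\begin{lemma}\label{lem:basic}
The residual satisfies $v^\T R_iv=\min_z\|A_i(v-\Omega_iz)\|^2$. Hence $0\preceq R_i\preceq\fim_i$, and $R_i$ decreases when directions are added. The estimator \eqref{eq:est} is p.s.d. Conditionally on all $\Omega_i$ and $m_i$, it is unbiased and
\[
\var(\tr S\efim)=2\sum_i\frac{\ip{R_i}{R_i}}{m_i}\le\frac{2\ip GG}{\min_im_i}.
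\]
\end{lemma}

It remains to choose $\Omega_i$ and $m_i$. Good choices depend on the unknown $G$, and the next result shows that a rough version of $G$ is cheap.

\begin{proposition}\label{prop:spectral}
Let $\varepsilon,\delta\in(0,1)$, $d\ge\max\{1,d(\Lambda)\}$ and $n\ge C(M+d/\varepsilon^2)\log(2MD/\delta)$. With at most $3n(2+\log_2M)$ first-order passes, one can compute $Y\succeq0$ and a probability vector $\pi$ such that, with probability at least $1-\delta$,
\[
-\varepsilon G\preceq Y-\fim\preceq\varepsilon G\qquad\text{and}\qquad \pi_i\ge\frac{\tr(G^{-1}\fim_i)}{72d}\quad\text{for all }i.
\]
The algorithm depends on $n$ and $\Lambda$, but not on $d$.
\end{proposition}

\section{The Optimal Variance of FIM Estimators}

\subsection{The Variance of a Given Network}\label{sec:instance}

For $S\succeq0$, let $\mu_{i,1}\ge\mu_{i,2}\ge\cdots$ be the eigenvalues of $A_iSA_i^\T$, padded with zeros. Let $\tail_i(S,q)=(\sum_{j>q}\mu_{i,j}^2)^{1/2}$, and define
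\begin{equation}\label{eq:phi}
\Phi(N)=\frac1N\ \sup_{0\ne S\succeq0}\ \ \min_{q_1+\dots+q_M\le N}\ \frac{\big(\sum_i\tail_i(S,q_i)\big)^2}{\ip GG},
\end{equation}
where the $q_i$ are nonnegative integers.

To read this formula, suppose that only the single number $\tr(S\fim)$ is wanted. One would compute the $q_i$ leading eigenvalues of input $i$ exactly, and then sample each input in proportion to what is left. So $\Phi$ is the variance of an ideally tuned method for the hardest single functional. Our main result says that this variance can be reached for all functionals at once, with no tuning, and that it cannot be beaten.

\begin{theorem}\label{thm:upper}
Let $N\ge M$, $\delta\in(0,1)$ and $\LL=\log(2ND/\delta)$. There is an unbiased p.s.d.\ estimator that uses at most $CN\LL^3$ second-order passes and satisfies
\[
\risk(\efim)\le\Phi(N)+\delta
\]
on every network with $d(\delta\Lambda)\le N$. In particular, this holds on every network if $N\ge D$.
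\end{theorem}

A lower bound cannot hold at one network alone, since an estimator may guess its FIM. Call another network a \emph{neighbor} if it has the same outputs $\bm h_i$ and the same second derivatives $\partial^2\bm h_i$ at $\bm\theta$, and its per-input FIMs satisfy $\frac12\fim_i\preceq\fim_i'\preceq2\fim_i$ for all $i$.

\begin{theorem}\label{thm:lower}
Fix any network and any $N\ge M$. Every estimator that uses $N$ second-order passes, even a biased one designed for this network, satisfies
\[
\risk(\efim)\ge\Phi\big(CN\log^4(2Mn_L)\big)
\]
on some neighbor. Here $\Phi$ is that of the fixed network.
\end{theorem}

\begin{remark}
Take any competitor with $N\ge\max\{M,d(\delta\Lambda)\}$ passes. With a polylogarithmic factor more passes, the estimator of Theorem~\ref{thm:upper} does as well on the given network, up to $\delta$, as the competitor can guarantee on its neighbors.
\end{remark}

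\begin{remark}
The variances of $\efim_1$ and $\efim_2$ are governed by the fourth moments of $\bm t(\bm y)$ and by the Hessian of $\bm h_L$, respectively~\citep{varfim}. Neither quantity appears in \eqref{eq:phi}. What matters is how the per-input FIMs are positioned relative to their sum. For example, $\Phi(N)\le1/N$ if they are all equal, and $\Phi(N)=0$ if their ranks sum to at most $N$.
\end{remark}

\subsection{Convergence Rate in the Worst Case}\label{sec:rate}

We now fix only the effective dimension. Define
\begin{equation}\label{eq:rates}
V_1(N)=\frac{\min\{M,d\}}{N},\qquad
V_2(N)=\min\left\{\frac MN,\ \frac{Md}{N^2},\ \frac{M^2d^2}{N^3}\right\}.
\end{equation}
A simple estimator attains these rates. It has one integer parameter $k\ge4$ and uses at most $7Mk$ passes. Let $\varphi(x)=x/(1+x)$.
\begin{enumerate}
\item Draw $2k$ probes of every input, and set $P=\Lambda+\frac1k\sum uu^\T$, summing over all of them.
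\item Let $\hat\tau_i$ be the mean of $u^\T P^{-1}u$ over four fresh probes of input $i$. Put $\hat\rho_i=\varphi(\hat\tau_i/k)$ and $m_i=k+\lfloor Mk\hat\rho_i/\sum_j\hat\rho_j\rfloor$, with $0/0=0$.
\item Draw $\Omega$ with $2k$ independent $\mathcal N(0,P^{-1})$ columns, and compute $\fim_i\Omega$ for all $i$.
\item Return \eqref{eq:est} with $\Omega_i=\Omega$.
\end{enumerate}
The first-order version omits Step 3 and takes $K_i=0$.

\begin{theorem}\label{thm:rate}
Both versions are unbiased, p.s.d., and covariant in law under reparametrization, with $\Lambda$ transformed as a tensor. If $d(\Lambda)\le d$, their risks are at most
\[
\min\left\{\frac2k,\frac{54d}{Mk}\right\}\ \text{(first order)},\qquad
\min\left\{\frac2k,\frac{120d}{Mk^2},\frac{7056d^2}{Mk^3}\right\}\ \text{(second order)}.
\]
Hence, for $N\ge28M$ and $z\in\{1,2\}$, $N$ passes of order $z$ give $\risk\le CV_z(N)$, without knowledge of $d$.
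\end{theorem}

\begin{remark}\label{rem:blocks}
Suppose that only some diagonal blocks are wanted and that $\Lambda$ is block diagonal. Replace $P$ by its block-diagonal part. The bounds then hold for each block, with $d$ the sum of the effective dimensions of the blocks. This covers the hidden-layer FIMs used in Kronecker-factored methods~\citep{kfac}. For $L$ dense layers of width $n$ with $k\le n\le N$, we have $d\le Ln$, and the extra arithmetic is $\mathcal O(NLn^2)$, the same order as the passes themselves.
\end{remark}

\begin{theorem}\label{thm:ratelower}
Let $N\ge M$, $1\le d\le D$, $\min\{n_L,D\}\ge17N/M$ and $z\in\{1,2\}$. For every estimator that uses $N$ passes of order $z$, there are a network with Gaussian output and $d(\Lambda)\le d$, and a vector $v\ne0$, such that
\[
\E\,[v^\T(\efim-\fim)v]^2\ge cV_z(N)\,(v^\T Gv)^2 .
\]
If $\Lambda$ is diagonal, $v$ can be taken to be a coordinate vector.
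\end{theorem}

The condition on $n_L$ and $D$ is needed up to a constant factor, since $M\min\{n_L,D\}$ second-order passes compute $\fim$ exactly.

Theorems~\ref{thm:rate} and~\ref{thm:ratelower} compare the two representations in \eqref{eq:fim} at their best. Below $N\approx\max\{M,d\}$, second-order derivatives give no worst-case advantage. Above it, they reduce the variance by a factor of order at least $N/\max\{M,d\}$. Higher derivatives do not help further, because $\ell_i$ is locally quadratic in the hard networks.

The theorems also show the cost of treating the inputs separately. Suppose that no input receives more than $N/M\le d$ passes. Putting all the information on one input and applying Theorem~\ref{thm:ratelower} to that input gives a worst-case risk of at least $cM/N$.

\section{Effect on the Cram\'er-Rao Bound}\label{sec:crlb}

The CRLB, Laplace predictive variances and influence scores are all bilinear forms in $G^{-1}$. An accurate estimate of each entry of $G$ need not give an accurate inverse, because inversion mixes the errors of all entries. Nevertheless, the optimal rates are the same. For an estimator $X$ of $G^{-1}$, we use the truncated risk
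\[
\mathcal W(X)=\sup_{S=S^\T\ne0}\E\min\left\{1,\ \frac{[\tr S(X-G^{-1})]^2}{\ip{G^{-1}}{G^{-1}}}\right\}.
\]

\begin{theorem}\label{thm:inverse}
Let $z\in\{1,2\}$, $d\ge1$ and $N\ge C(M+d)\log^2(2ND)$. There is an estimator that uses $N$ passes of order $z$ and has $\mathcal W(X)\le CV_z(N)$ whenever $d(\Lambda)\le d$. Conversely, under the hypotheses of Theorem~\ref{thm:ratelower}, every estimator with $N$ passes of order $z$ has $\mathcal W(X)\ge cV_z(N)$ on some network with $d(\Lambda)\le d$.
\end{theorem}

Thus, beyond a start-up cost nearly linear in $M+d$, a total of $\mathcal O(\sqrt{Md}/\varepsilon)$ second-order passes gives one matrix that answers any fixed query $v^\T G^{-1}v$ to relative error $\varepsilon$, with probability $0.9$. With gradients alone, the corresponding count is $\min\{M,d\}/\varepsilon^2$.

\section{Related Work}\label{sec:related}

\citet{spall} compared $\efim_1$ and $\efim_2$ for a scalar parameter. \citet{varfim,vardiag} derived their variances for neural networks and showed that either can be the better one. \citet{cp} estimated curvature by back-propagating random vectors. \citet{sun25} gave an unbiased FIM estimator with bounded relative variance per sweep through the data, which corresponds to the term $M/N$ in \eqref{eq:rates}. These works do not give lower bounds over all adaptive estimators.

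Our tools come from randomized linear algebra. Removing a low-rank part before sampling is the idea of Hutch++~\citep{hutchpp}, with a Nystr\"om version by \citet{persson} and a version for diagonals by \citet{baston}. These methods treat one matrix and a target fixed in advance. The weights in \eqref{eq:phi} are Neyman's allocation from stratified sampling. Leave-one-out bounds on leverage scores and their iterative refinement are due to \citet{cohen}.

Three works are closest to our setting. \citet{srinivasa} obtain spectral approximations from block-diagonal Gaussian sketches, with block sizes chosen by coherence. This is the nearest precedent for Proposition~\ref{prop:spectral} and for our first-order estimator. \citet{huang} sketch a sum of matrices held explicitly by different servers. Their error is additive, and their communication grows as the square root of the number of servers. \citet{js} beat the Monte Carlo rate for each fixed quadratic form of a graph Laplacian. They pass to the pseudoinverse by combining such a sketch with a coarse spectral approximation, and Theorem~\ref{thm:inverse} uses an iterated form of that idea.

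Our lower bounds use the standard fact that the unqueried part of a Gaussian matrix stays Gaussian~\citep{simchowitz,amsel}. To our knowledge, the characterization \eqref{eq:phi}, an estimator attaining it, and the minimax rates \eqref{eq:rates} are new.

\section{Conclusion}\label{sec:con}

We identified the variance that remains when the FIM of a given network is estimated as well as possible. It depends on the joint spectral structure of the per-input FIMs. In the worst case, gradients are limited to the Monte Carlo rate, while Hessian-vector products give variance of order $N^{-2}$ and eventually $N^{-3}$.

The results have limits. The lower bounds apply to estimators that use automatic differentiation as a black box, and not to arbitrary computations on the weights. The fast rates hold for each fixed linear functional; we do not claim them in the Frobenius or spectral norm. The constants are not optimized. It remains open whether the logarithms and the condition $d(\delta\Lambda)\le N$ in Theorem~\ref{thm:upper} can be removed.

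\appendix

\section{Auxiliary Results}

We use the following known facts. Here $g_l$ are independent standard Gaussians, $\Gamma$ is a standard Gaussian matrix, and $\|\cdot\|$ is the spectral norm.
\begin{enumerate}
\item[(F1)] If $X=\sum_lc_lg_l^2$ with $0\le c_l\le\E X/k$, then $\frac12\E X\le X\le2\E X$ with probability at least $1-2e^{-k/16}$ \citep[Lemma 1]{lm}.
\item[(F2)] If $\Gamma$ has $k$ columns, then $\|A\Gamma\|\le\|A\|_F+(\sqrt k+t)\|A\|$ with probability at least $1-e^{-t^2/2}$ \citep[Propositions 10.1 and 10.3]{hmt}.
\item[(F3)] Let $\Gamma$ have $r+p$ columns, with $r,p\ge2$. Let $Q$ be an orthonormal basis of the range of $A\Gamma$, and let $s_j$ be the singular values of $A$. Then $\E\|(I-QQ^\T)A\|_F\le(1+\frac r{p-1})^{1/2}(\sum_{j>r}s_j^2)^{1/2}$ \citep[Theorem 10.5]{hmt}. The left side is zero if $r+p\ge\rank A$.
\item[(F4)] For symmetric matrices, $H$ fixed and $X$ random, $\E\tr e^{H+X}\le\tr e^{H+\log\E e^X}$ \citep[Corollary 3.3]{tropp}.
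\item[(F5)] A polynomial $X$ of degree at most two in Gaussians has $\E X^4\le81(\E X^2)^2$ \citep[Theorem 5.10]{janson}.
\end{enumerate}

\begin{lemma}\label{lem:conc}
Let $u_\alpha\sim\mathcal N(0,\Sigma_\alpha)$ be independent vectors in $\R^D$. Put $X=\sum_\alpha u_\alpha u_\alpha^\T$ and $\Sigma=\E X$. Suppose that $H\succ0$, $H\succeq\Sigma$ and $\tr(H^{-1}\Sigma_\alpha)\le b$ for all $\alpha$. For $0<\varepsilon\le1$, we have $-\varepsilon H\preceq X-\Sigma\preceq\varepsilon H$ with probability at least $1-2De^{-\varepsilon^2/(16b)}$.
\end{lemma}

\begin{proof}
Take coordinates with $H=I$. The inequalities of H\"older and Minkowski give
\[
\E(u_\alpha u_\alpha^\T)^p\preceq(2p-1)!!\,b^{p-1}\Sigma_\alpha\preceq p!\,(2b)^{p-1}\Sigma_\alpha .
\]
So for $|s|\le1/(4b)$, we have $\log\E e^{su_\alpha u_\alpha^\T}\preceq\E e^{su_\alpha u_\alpha^\T}-I\preceq(s+4bs^2)\Sigma_\alpha$. Repeated use of (F4) gives $\E\tr e^{s(X-\Sigma)}\le De^{4bs^2}$. Apply Markov's inequality with $s=\pm\varepsilon/(8b)$.
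\end{proof}

\begin{lemma}\label{lem:hidden}
Let $Z_\beta$ be finitely many independent matrices with i.i.d.\ $\mathcal N(0,\sigma_\beta^2)$ entries. An algorithm adaptively asks for a bounded number of products $Z_\beta^\T w$ (left queries) and $Z_\beta v$ (right queries), and outputs $\hat f$. Let $U_\beta$ and $V_\beta$ project orthogonally to all left and all right query vectors of $Z_\beta$, respectively. Let $f$ be a polynomial of degree two in the entries. Suppose that its monomials of degree two in $Z_\beta$ sum to $\tr(Z_\beta C_\beta Z_\beta^\T)$, with $C_\beta$ symmetric. Then, conditionally on the answers and on the algorithm's randomness,
\[
(\hat f-f)^2\ge W:=\sum_\beta\sigma_\beta^4\,\rank(U_\beta)\,\|V_\beta C_\beta V_\beta\|_F^2
\]
with probability at least $1/324$.
\end{lemma}

\begin{proof}
Given the past, each answer is a fixed linear function of one $Z_\beta$. Conditioning an isotropic Gaussian on such a function fixes one orthogonal component and leaves the law of the other unchanged. By induction, the conditional law is that of $Z_\beta=\bar Z_\beta+U_\beta Z_\beta'V_\beta$, where $\bar Z_\beta$ is known and the $Z'_\beta$ are fresh independent copies.

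In the standardized entries of the $Z'_\beta$, the quadratic part of $f$ has a symmetric matrix with diagonal blocks $\sigma_\beta^2\,U_\beta\otimes V_\beta C_\beta V_\beta$. The variance of a quadratic Gaussian polynomial is at least twice the squared Frobenius norm of this matrix. Hence the conditional mean of $(\hat f-f)^2$ is at least $2W$. The Paley--Zygmund inequality and (F5) give the probability $1/(4\cdot81)$.
\end{proof}

The lower bounds use outputs of the form $\bm\theta'\mapsto J_i(\bm\theta'-\bm\theta)$, with prescribed matrices $J_i$. Near $\bm\theta=\bm1$, these are computed by an ordinary ReLU network. Let $\bm x_i$ be the $i$th basis vector. The first layer holds $\bm x$ and the bias vector $\bm\theta'$. The second has units $\mathrm{ReLU}([J_i(\bm\theta'-\bm\theta)]_a+2x^i-1)$, where $x^i$ is the $i$th coordinate of $\bm x$. Output $a$ sums these units over $i$ and subtracts one. A neighbor in Theorem~\ref{thm:lower} is the given network with a linear term of this kind added to each output.

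\section{Proofs of the Main Results}

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
Let $\Pi_i$ project orthogonally onto the range of $A_i\Omega_i$. Then $K_iA_i^\T=A_i^\T\Pi_i$. So $R_i=A_i^\T(I-\Pi_i)A_i$, which gives the variational formula. Also $K_i\fim_i\succeq0$ and $w_{ij}\sim\mathcal N(0,R_i)$, so $\efim$ is p.s.d.\ and unbiased. Finally, $\var(w_{ij}^\T Sw_{ij})=2\ip{R_i}{R_i}$ and $\sum_i\ip{R_i}{R_i}\le\ip\fim\fim\le\ip GG$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spectral}}

\begin{proof}
Start with $\pi_i=1/M$. In one round, draw $k_i=\lceil n(\pi_i+1/M)\rceil$ fresh probes of input $i$, and let $Y_i$ be the mean of their outer products. This takes at most $3n$ passes. Put $Y=\sum_iY_i$, $P=\Lambda+Y$ and $r_i=\tr(P^{-1}Y_i)$. Replace $\pi_i$ by $r_i/\sum_jr_j$, unless the sum is zero. After $\lceil\log_2M\rceil$ rounds, draw $Y$ once more and return it with $\pi$.

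For the analysis, take coordinates with $G=I$. Put $\tau_i=\tr\fim_i$, and ignore inputs with $\tau_i=0$. Since $k_i\ge n/M$, (F1) and (F2) show that with probability at least $1-\delta/2$, in every round and for every $i$,
\[
\tfrac12\tau_i\le\tr Y_i\le2\tau_i,\qquad
\tr\big((P-Y_i)Y_i\big)\le2\tr Y_i,\qquad
\|Y_i\|\le\big(2+\sqrt{\tau_i/k_i}\big)^2\le8+2\tau_i/k_i .
\]
For the middle bound, condition on $Y_i$ and use $\E(P-Y_i)\preceq I$. On this event, the Cauchy--Schwarz inequality gives
\[
r_i\ge\frac{(\tr Y_i)^2}{\tr(PY_i)}\ge\frac{\tr Y_i}{10+2\tau_i/k_i}\ge\frac{\min\{\tau_i,k_i\}}{24}.
\]
The map $Y\mapsto\tr((\Lambda+Y)^{-1}Y)=D-\tr(\Lambda(\Lambda+Y)^{-1})$ is concave, and its gradient at $\fim$ is $\Lambda\preceq I$. Hence $\sum_ir_i\le d+\tr Y\le3d$.

As $n\ge144d$, the new weight is at least $\min\{\tau_i/(72d),\,2\pi_i\}$. So after $t$ rounds, $\pi_i\ge\min\{\tau_i/(72d),\,2^t/M\}$, which proves the claim on $\pi$. In the last draw, $\tau_i/k_i\le72d/n$. Lemma~\ref{lem:conc} with $H=G$ then proves the claim on $Y$.
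\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We split the parameter space into $\mathcal O(\LL)$ orthogonal subspaces and control the residuals on each one. The argument uses $\mathcal O(N\LL)$ random events. With large enough constants, all of them hold with probability at least $1-\delta/4$. We work on their intersection until the last step. The pass counts hold in any case.

\emph{Step 1: coordinates.} Apply Proposition~\ref{prop:spectral} with damping $\delta\Lambda$, $\varepsilon=1/10$ and $n=\lceil CN\LL\rceil$. This takes $\mathcal O(N\LL^2)$ passes and gives
\[
0.9(\fim+\delta\Lambda)\preceq Y+\delta\Lambda\preceq1.1(\fim+\delta\Lambda),\qquad 0.9G\preceq Y+\Lambda\preceq1.1G .
\]
Change coordinates so that $Y+\Lambda=I$. Let $\mathcal U_1$ be spanned by the eigenvectors of $Y$ with eigenvalue above $\delta$, and let $\mathcal S_0=\mathcal U_1^\perp$. As quadratic forms, $\fim\preceq3\delta I$ on $\mathcal S_0$ and $\fim\succeq\frac12\delta\Lambda$ on $\mathcal U_1$. By the min-max principle, $\dim\mathcal U_1\le3d(\delta\Lambda)\le3N$. If the algorithm finds $\dim\mathcal U_1>3N$, it goes straight to Step 4.

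We now perform Steps 2 and 3 for $t=1,2,\dots$, as long as $\mathcal U_t\ne0$. Directions are only ever added to $\Omega_i$. In round $t$, let $\Pi$ project orthogonally onto $\mathcal U_t$. Put $r=\dim\mathcal U_t$ and $a_i=\|\Pi R_i\Pi\|_F$.

\emph{Step 2: choosing directions.} To \emph{refine input $i$ at level $q$}, do the following $\lceil C\LL\rceil$ times. Draw $\Gamma$ with $5q$ columns, and add to $\Omega_i$ an orthonormal basis $Q$ of the range of $\Pi\fim_i\Pi\Gamma$. By Lemma~\ref{lem:basic},
\[
\Pi R_i\Pi\preceq(I-QQ^\T)\,\Pi\fim_i\Pi\,(I-QQ^\T).
\]
Apply (F3) with parameters $2q$ and $3q$, and then Markov's inequality. Each repetition gives $a_i\le3\tail_i(\Pi,q)$ with probability at least $1/2$, so we may assume this bound.

Next let $\hat a_i^2$ be the mean of $\lceil C\LL\rceil$ independent values $\|\Pi R_i\Pi g\|^2$. Each takes one product, because $K_i\fim_i$ is known. By (F1), $\frac12a_i^2\le\hat a_i^2\le2a_i^2$, and so $\hat a_i\le5\tail_i(\Pi,q)$. The whole refinement takes $\mathcal O(q\LL)$ passes.

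Refine every input at level $q_i=1$. Then repeatedly pick an input that maximizes $\hat a_i/q_i$, double $q_i$, and refine it. Stop when the proposed doubling would make $\sum_iq_i>5N$. This takes $\mathcal O(N\LL)$ passes.

Let $(q_i^*)$ attain the minimum in \eqref{eq:phi} for $S=\Pi$. Put $e_i=\tail_i(\Pi,q_i^*)$, $e=\sum_ie_i$ and $\bar q_i=\max\{q_i^*,Ne_i/e\}$, with $0/0=0$. Then $\sum_i\bar q_i\le2N$, and $q_i\ge\bar q_i$ implies $\hat a_i/q_i\le5e/N$.

Suppose that $\max_i\hat a_i/q_i$ stayed above $5e/N$ throughout. Every proposed doubling would then have $q_i<\bar q_i$. Even after the last one, the levels would sum to at most $M+4N\le5N$, which contradicts the stopping rule. Hence $\sum_i\hat a_i\le25e$ at some time. The $a_i$ can only decrease afterwards. So the final value $\hat a=\sum_i\hat a_i$ is at most $50e$, and
\begin{equation}\label{eq:ahat}
\hat a^2\le2500\,N\Phi(N)\tr(\Pi G\Pi G)\le CN\Phi(N)\,r .
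\end{equation}
Let $R_{i,t}$ be the residuals at this point, and put $p_{i,t}=\hat a_i/\hat a$, with $0/0=0$. Note that $p_{i,t}=0$ implies $\Pi R_{i,t}\Pi=0$.

\emph{Step 3: removing half of the subspace.} On $\mathcal U_t$, define
\[
\Psi_t=\sum_{i:\,p_{i,t}>0}\frac{(\Pi R_{i,t}\Pi)^2}{p_{i,t}},\qquad\text{so that}\quad\tr\Psi_t\le2\hat a^2 .
\]
If $\hat a=0$, take $\mathcal S_t=\mathcal U_t$. Otherwise, for each $i$ in the sum, draw $n_i=\lceil Cr\LL p_{i,t}\rceil$ vectors $\Pi R_{i,t}\Pi g/\sqrt{n_ip_{i,t}}$. Let $\hat\Psi$ be the sum of all their outer products. This takes $\mathcal O(N\LL)$ passes, and $\E\hat\Psi=\Psi_t$.

The covariance of each vector has trace at most $2\hat a^2/(Cr\LL)$. Lemma~\ref{lem:conc} with $H=\Psi_t+(\hat a^2/r)I$ therefore gives
\[
\tfrac12H\preceq\hat\Psi+(\hat a^2/r)I\preceq\tfrac32H .
\]
The middle matrix has trace at most $\frac92\hat a^2$, so its $\lceil r/2\rceil$ smallest eigenvalues are at most $9\hat a^2/r$. Let $\mathcal S_t$ be the span of the corresponding eigenvectors. By \eqref{eq:ahat},
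\begin{equation}\label{eq:psi}
\Psi_t\preceq(18\hat a^2/r)I\preceq CN\Phi(N)I\quad\text{on }\mathcal S_t .
\end{equation}
In either case, let $\mathcal U_{t+1}$ be the orthogonal complement of $\mathcal S_t$ in $\mathcal U_t$. The process ends after $T\le1+\log_2D$ rounds, with $\R^D=\mathcal S_0\oplus\dots\oplus\mathcal S_T$.

\emph{Step 4: sampling.} Return \eqref{eq:est} with
\[
m_i=m_0\Big(1+\sum_{t=1}^T\lceil Np_{i,t}\rceil\Big),\qquad m_0=\lceil C_0\LL^2\rceil,
\]
where $C_0$ is a large constant. This takes $\mathcal O(N\LL^3)$ passes.

Let $E_t$ project orthogonally onto $\mathcal S_t$. Put $R_{i,0}=\fim_i$ and $X_{i,t}=E_tR_{i,t}E_t$. For $t\ge1$, we have $X_{i,t}^2\preceq E_t(\Pi R_{i,t}\Pi)^2E_t$, with $\Pi$ from round $t$. For $t=0$, we have $\sum_iX_{i,0}^2\preceq3\delta\sum_iX_{i,0}\preceq9\delta^2I$. Together with \eqref{eq:psi}, this gives for every $t$
\[
\sum_i\frac{X_{i,t}^2}{m_i}\preceq\nu I,\qquad \nu=\frac{C\Phi(N)+9\delta^2}{m_0}.
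\]
With the final residuals, define the seminorm $|S|^2=\sum_i\|R_i^{1/2}SR_i^{1/2}\|_F^2/m_i$ on all square matrices. Let $S_{st}=E_sSE_t$. Since $R_i\preceq R_{i,t}$ for every $t$,
\[
\|R_i^{1/2}S_{st}R_i^{1/2}\|_F^2\le\tr(S_{st}^\T X_{i,s}S_{st}X_{i,t})
\le\tfrac12\|X_{i,s}S_{st}\|_F^2+\tfrac12\|S_{st}X_{i,t}\|_F^2 .
\]
Hence $|S_{st}|^2\le\nu\|S_{st}\|_F^2$. The triangle and Cauchy--Schwarz inequalities give, for symmetric $S$,
\[
|S|^2\le(T+1)^2\nu\|S\|_F^2\le1.21\,(T+1)^2\nu\,\ip GG .
\]
By Lemma~\ref{lem:basic}, the conditional variance of $\tr S\efim$ is $2|S|^2$. For large $C_0$, this is at most $(\Phi(N)+\delta/2)\ip GG$. If one of the events fails, the estimator is still conditionally unbiased, with variance at most $2\ip GG$. This adds at most $\delta/2$ to the risk.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Choose $S\succeq0$ that attains at least half of the supremum defining $\Phi(16N)$. Multiply each $B_i$ on the right by an orthogonal matrix so that $A_iSA_i^\T$ is diagonal, with decreasing entries $\mu_{i,j}$.

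For each $i$ and each power of two $h$, cut the row indices of $A_i$ into consecutive blocks of length $h$, and discard an incomplete last block. Give each block $\beta$ an independent $h\times h$ matrix $Z_\beta$ with i.i.d.\ $\mathcal N(0,\varepsilon^2/h)$ entries. Let $Z^{(i)}$ be the sum of all the matrices of input $i$, each placed on the rows and columns of its block.

There are at most $2Mn_L$ blocks. Apply (F2) with $t^2=2\log(2000Mn_L)$. With probability at least $0.999$, for all $i$,
\[
\|Z^{(i)}\|\le\varepsilon\sum_{h\le n_L}\big(2+t/\sqrt h\big)\le C\varepsilon\log(2Mn_L),
\]
where the sum runs over powers of two. Take $\varepsilon=c/\log(2Mn_L)$, so that this is at most $1/4$.

Add $\sqrt M\,B_i(B_i^\T B_i)^{-1}Z^{(i)}A_i(\bm\theta'-\bm\theta)$ to the output $\bm h_i(\bm\theta')$. The new network has $A_i'=(I+Z^{(i)})A_i$, so it is a neighbor on the event above. A pass on its $i$th input can be simulated with one right query and two left queries to each $Z_\beta$ of that input. Moreover, $f=\tr(S\fim')$ has the form required by Lemma~\ref{lem:hidden}, where $C_\beta$ is the corresponding block of $A_iSA_i^\T$.

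In a given run, let $k_i$ be the larger of one and the number of passes on input $i$. Then $\sum_ik_i\le2N$. For input $i$, keep only the blocks whose length satisfies $4k_i\le h<8k_i$. For these, $U_\beta$ and $V_\beta$ have rank at least $h/2$, and the $p$th block has $C_\beta\succeq\mu_{i,ph}I$. They contribute to $W$ at least
\[
\frac{\varepsilon^4}4\sum_{p\ge1}\mu_{i,ph}^2\ge\frac{\varepsilon^4}{4h}\sum_{j\ge h}\mu_{i,j}^2\ge\frac{\varepsilon^4}4\cdot\frac{\tail_i(S,8k_i)^2}{8k_i}.
\]
By the Cauchy--Schwarz inequality, in every run,
\[
W\ge\frac{\varepsilon^4}4\cdot\frac{(\sum_i\tail_i(S,8k_i))^2}{16N}\ge\frac{\varepsilon^4}8\,\Phi(16N)\,\ip GG .
\]
So with probability at least $1/324-1/1000$, the new network is a neighbor and the squared error of $\tr S\efim$ is at least this large. A neighbor has $G'\preceq2G$. By averaging, some neighbor has risk at least $c\varepsilon^4\Phi(16N)$. Finally, $N\Phi(N)$ is nonincreasing, so $c\varepsilon^4\Phi(16N)\ge\Phi(16N/(c\varepsilon^4))$.
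\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

For $P'\succ0$, write $H(P')=\sum_i\varphi(\tr(P'^{-1}\fim_i)/k)$. This quantity decreases as $P'$ increases.

\begin{lemma}\label{lem:pilot}
Let $P'=\Lambda+\frac1k\sum uu^\T$, where the sum contains a fixed number of independent probes of each input, between $k-2$ and $k$. Then $\E H(P')\le6d/k$.
\end{lemma}

\begin{proof}
Let $u$ be one of the probes of input $i$, and put $P_-=P'-uu^\T/k$. By the Sherman--Morrison formula, $u^\T P'^{-1}u/k=\varphi(X)$ with $X=u^\T P_-^{-1}u/k$. Given $P_-$, the mean $\mu$ of $X$ is at least $\tr(P'^{-1}\fim_i)/k$, and $\E X^2\le3\mu^2$. By the Cauchy--Schwarz inequality,
\[
\E[\varphi(X)\,|\,P_-]\ge\frac{\mu^2}{\mu+3\mu^2}\ge\frac{\varphi(\mu)}3 .
\]
Now sum over all the probes. Since inversion is convex and $\E P'\preceq G$,
\[
\frac{k-2}3\,\E H(P')\le D-\E\tr(P'^{-1}\Lambda)\le D-\tr(G^{-1}\Lambda)\le d .
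\]
The claim follows from $k-2\ge k/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Lemma~\ref{lem:basic} gives unbiasedness, positive semidefiniteness and the bound $2/k$. Under a reparametrization with Jacobian $\Xi$, probes become $\Xi^\T u$, the matrices $\fim_i$ and $P$ become $\Xi^\T\fim_i\Xi$ and $\Xi^\T P\Xi$, and $\Omega$ becomes $\Xi^{-1}\Omega$ in law. The $m_i$ do not change, so $\efim$ becomes $\Xi^\T\efim\Xi$.

Condition on Step 1, and ignore inputs with $\fim_i=0$. Put $\tau_i=\tr(P^{-1}\fim_i)$, $\rho_i=\varphi(\tau_i/k)$ and $H=H(P)=\sum_i\rho_i$. Note that $\fim_i\preceq\tau_iP$.

\emph{Allocation.} By concavity, $\E\hat\rho_i\le\rho_i$. The ratio $\hat\tau_i/\tau_i$ is a convex combination of $\chi^2_4/4$ variables. So $\E(1/\hat\tau_i)\le2/\tau_i$, and hence $\E(1/\hat\rho_i)\le2/\rho_i$. The $\hat\rho_i$ are independent, and $m_i\ge Mk\hat\rho_i/\sum_j\hat\rho_j$. Therefore
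\begin{equation}\label{eq:alloc}
\E\frac1{m_i}\le\frac1{Mk}\Big(1+\frac{2(H-\rho_i)}{\rho_i}\Big)\le\frac{2H}{Mk\rho_i}.
\end{equation}

\emph{Residuals.} Split $\Omega$ into halves $\Omega'$ and $\Omega''$. Their residuals are independent, both dominate $R_i$, and they have a common mean $\bar R_i\preceq\fim_i$. Hence $\E\ip{R_i}{R_i}\le\ip{\bar R_i}{\bar R_i}$. Take $z=\Omega'^\T Pv/k$ in Lemma~\ref{lem:basic}. The Gaussian fourth-moment formula gives
\[
v^\T\bar R_iv\le\E\|A_i(v-\Omega'z)\|^2=\frac{\tau_i\,v^\T Pv+v^\T\fim_iv}k\le\frac{2\tau_i}k\,v^\T Pv .
\]
Thus $\bar R_i\preceq\kappa\tau_iP/k$ with $\kappa=2$. In the first-order version, the same holds with $\bar R_i=\fim_i$ and $\kappa=k$. Combining the two bounds on $\bar R_i$,
\[
\bar R_i\preceq\rho_i\fim_i+(1-\rho_i)\kappa\tau_iP/k\preceq\rho_iQ,\qquad Q:=\fim+\kappa P .
\]
In particular, $\sum_i\bar R_i$ is at most $\fim$ and at most $HQ$. Steps 2 and 3 are conditionally independent. We apply Lemma~\ref{lem:basic} and \eqref{eq:alloc}, and then average over Step 1:
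\begin{equation}\label{eq:master}
\var(\tr S\efim)\le\frac4{Mk}\,\E\Big[H\sum_i\ip Q{\bar R_i}\Big]
\le\frac4{Mk}\min\Big\{\E\big[H\ip Q\fim\big],\ \E\big[H^2\ip QQ\big]\Big\}.
\end{equation}

\emph{Decoupling.} Write $Q=\sum_\alpha Q_\alpha$, with one deterministic term $\fim+\kappa\Lambda$ and one term $\kappa uu^\T/k$ for each probe of Step 1. Split these probes into two halves, each with $k$ probes per input. Given $\alpha$ and $\beta$, delete their probes, and form $P'$ and $P''$ from the two halves as in Lemma~\ref{lem:pilot}. Then $H\le H(P')$ and $H\le H(P'')$. Moreover, $P'$, $P''$ and $(Q_\alpha,Q_\beta)$ are independent. All terms are nonnegative, so
\[
\E\big[H\ip Q\fim\big]\le\frac{6d}k\ip{\E Q}\fim,\qquad
\E\big[H^2\ip QQ\big]\le\frac{36d^2}{k^2}\,\E\ip QQ .
\]
We have $\E Q\preceq(2\kappa+1)G$. The first inequality and \eqref{eq:master} now give $54d/(Mk)$ for $\kappa=k$, and $120d/(Mk^2)$ for $\kappa=2$.

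For the last bound, let $\kappa=2$ and take coordinates with $G=I$. Since $\fim_i\preceq I$, a probe of input $i$ satisfies
\[
\E(u^\T Su)^2=(\tr S\fim_i)^2+2\ip{\fim_i}{\fim_i}\le3\|S\|_F^2\tr\fim_i .
\]
Separating the diagonal terms of $\ip QQ$ gives $\E\ip QQ\le(25+24d/k)\|S\|_F^2$. For $k\ge d$, this yields $7056d^2/(Mk^3)$. For $k<d$, that bound follows from the previous one. To obtain the rates, take $k=\lfloor N/(7M)\rfloor$.

For Remark~\ref{rem:blocks}, let $S$ be supported on one block. Then $\ip\cdot\cdot$ sees only that block, on which $Q$ is unchanged. The bounds on the allocation and the residuals hold for any $P\succ0$. Since $\varphi$ is subadditive, Lemma~\ref{lem:pilot} can be applied to each block and summed. The rest of the proof is the same. With block sizes $D_b$ and $k\le D$, the arithmetic is $\mathcal O(N\sum_bD_b^2+\sum_bD_b^3+NkD)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratelower}}\label{app:ratelower}

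\begin{proof}
Take coordinates with $\Lambda=I$. If $\Lambda$ is diagonal, this only rescales the axes. Let $n=\lceil16N/M\rceil\le17N/M$. Put $s=1$ if $z=1$, and $s=n$ if $z=2$. For a small constant $c_0$, set
\[
b=\min\{M,\max\{1,\lfloor d/s\rfloor\}\},\qquad m=\lfloor M/b\rfloor,\qquad\gamma=c_0\min\{1,d/s\}.
\]
Form $b$ disjoint groups, each with $s$ coordinates and $m$ inputs. This is possible because $bs\le\max\{d,s\}\le D$. Use unit-variance Gaussian outputs and $\bm h_i(\bm\theta')=\sqrt MA_i(\bm\theta'-\bm\theta)$. For an input in a group, $A_i$ is zero except for an $n\times s$ submatrix $Z_i$ on that group's coordinates. Its entries are i.i.d.\ $\mathcal N(0,\gamma/(mn))$. All other $A_i$ are zero. Then $\E\tr\fim=\gamma bs\le c_0d$, and $\E\fim_{jj}\le c_0$ for each diagonal entry.

A pass makes at most two left queries and one right query to $Z_i$. If $z=1$, it makes no right query. There are $bm\ge M/2$ inputs in groups, so at least half of them receive at most $4N/M\le n/4$ passes. These inputs have $\rank U_i\ge n/2$ and $\tr V_i\ge s/2$, and hence $\sum_j(V_i)_{jj}^2\ge s/4$.

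For a coordinate $j$ in a group, put
\[
\omega_j=\frac1{mn}\sum_{i\text{ in the group of }j}\rank(U_i)\,(V_i)_{jj}^2\in[0,1].
\]
In every run, the average of $\omega_j$ over the $bs$ coordinates is at least $1/16$. So a uniformly random $j$ has $\omega_j\ge1/32$ with probability at least $1/32$. Lemma~\ref{lem:hidden} applies to $f=\fim_{jj}$, with $W=\gamma^2\omega_j/(mn)$. Thus any estimates $\hat f_j$ satisfy
\begin{equation}\label{eq:anti}
\Pr\Big((\hat f_j-\fim_{jj})^2\ge\frac{\gamma^2}{32mn}\Big)\ge p_0:=\frac1{32\cdot324}.
\end{equation}

Take $c_0\le p_0/4$. By Markov's inequality, with probability at least $p_0/2$, this event occurs together with $d(\Lambda)\le\tr\fim\le d$ and $G_{jj}\le2$. By averaging, some fixed network with $d(\Lambda)\le d$ and some $j$ have $\E(\efim_{jj}-\fim_{jj})^2\ge c\gamma^2G_{jj}^2/(mn)$. Finally,
\[
\frac{\gamma^2}{mn}\ge\frac{\gamma^2b}{17N}\ge\frac cN\min\Big\{M,\frac ds,\frac{d^2}{s^2}\Big\}\ge cV_z(N).\qedhere
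\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inverse}}

\begin{proof}
\emph{Upper bound.} Apply Proposition~\ref{prop:spectral} with $\varepsilon=1/10$, $\delta=N^{-3}$ and $n=\lfloor N/(12+6\log_2M)\rfloor$. This takes at most $N/2$ passes. Put $P=Y+\Lambda$. Since $\delta\le V_z(N)$ and the loss is at most one, we may condition on a successful outcome.

Let $T=\lceil\log(2ND)\rceil$ and $N_t=\lfloor(2^{t-T}+1/T)N/18\rfloor$. For $t=1,\dots,T$, let $\efim^{(t)}$ be an independent run of the estimator of Theorem~\ref{thm:rate} with budget $N_t$, with each $m_i$ increased by $\lceil N_t\pi_i\rceil$. These runs take at most $3\sum_tN_t\le N/2$ passes. Increasing $m_i$ can only reduce the variance, so
\[
\nu_t:=\risk(\efim^{(t)})\le C\,8^{T-t}V_z(N).
\]
Return the symmetric part of $X_T$, where
\[
X_0=0,\qquad X_t=X_{t-1}+P^{-1}\big(I-(\Lambda+\efim^{(t)})X_{t-1}\big).
\]

For the analysis, take coordinates with $G=I$. Put $\Delta_t=\efim^{(t)}-\fim$ and $\Xi=I-P^{-1}$. Then $\|\Xi\|\le1/9$ and $\|P^{-1}\|\le10/9$, and
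\[
X_t-I=\Xi(X_{t-1}-I)-P^{-1}\Delta_tX_{t-1}.
\]
The bound on $\pi$ gives $\tr(R_i)/m_i\le72d/N_t$. Therefore
\[
\E\Delta_t^2=\E\sum_i\frac{\tr(R_i)R_i+R_i^2}{m_i}\preceq\frac{144d}{N_t}I\preceq\frac1{100}I .
\]
For a unit vector $v$, the numbers $x_t=(\E\|X_tv\|^2)^{1/2}$ thus satisfy $x_t\le\frac29x_{t-1}+\frac{10}9$. Hence $\E X_t^\T X_t\preceq4I$ for all $t$.

Unrolling the recursion gives
\[
\tr S(X_T-I)=-\tr(S\Xi^{T})-\sum_{t=1}^T\tr\big(\Delta_tX_{t-1}S\Xi^{T-t}P^{-1}\big).
\]
The terms of the sum are martingale differences. Each $\Delta_t$ is symmetric, and symmetrizing a matrix does not increase its Frobenius norm. So
\[
\E[\tr S(X_T-I)]^2\le\Big(D\,81^{-T}+5\sum_{t=1}^T81^{-(T-t)}\nu_t\Big)\|S\|_F^2\le CV_z(N)\|S\|_F^2,
\]
where we used $D\,81^{-T}\le N^{-4}\le V_z(N)$.

\emph{Lower bound.} Use the random network of Appendix~\ref{app:ratelower}. Let $Z$ be the $mn\times s$ matrix that stacks the $Z_i$ in the group of $j$. Let $e$ be the $j$th coordinate vector, and put $w=G^{-1}e$ and $\psi=\fim_{jj}+(G^{-1})_{jj}$. The gradient of $\psi$ in $Z$ is $2Z(ee^\T-ww^\T)$. Since $\|w\|\le1$ and $\|e-w\|\le\|Z\|^2$, its Frobenius norm is at most $4\|Z\|^3$. The Gaussian Poincar\'e inequality and (F2) give
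\[
\var\psi\le\frac{16\gamma}{mn}\,\E\|Z\|^6\le\frac{C\gamma^4}{mn}.
\]
Given an estimator $X$, apply \eqref{eq:anti} to $\hat f_j=\E\psi-X_{jj}$. Its error is
\[
\hat f_j-\fim_{jj}=(\E\psi-\psi)+(G^{-1}-X)_{jj}.
\]
By the inequalities of Chebyshev and Markov, with probability at least $p_0-Cc_0^2-c_0$, we have both $d(\Lambda)\le d$ and $(X-G^{-1})_{jj}^2\ge\gamma^2/(128mn)$. This probability is at least $p_0/2$ for small $c_0$. Since $(G^{-1})_{jj}\le1$, averaging gives a network with $d(\Lambda)\le d$ and $\mathcal W(X)\ge cV_z(N)$.
\end{proof}

\begin{thebibliography}{21}

\bibitem[Amari(2016)]{amari}
S.~Amari. \emph{Information Geometry and Its Applications}. Springer, 2016.

\bibitem[Amsel et~al.(2024)]{amsel}
N.~Amsel, T.~Chen, F.~D. Keles, D.~Halikias, C.~Musco, and C.~Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

\bibitem[Baston and Nakatsukasa(2022)]{baston}
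R.~A. Baston and Y.~Nakatsukasa. Stochastic diagonal estimation: probabilistic bounds and an improved algorithm. arXiv:2201.10684, 2022.

\bibitem[Cohen et~al.(2015)]{cohen}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{Innovations in Theoretical Computer Science}, 2015.

\bibitem[Guo and Spall(2019)]{spall}
S.~Guo and J.~C. Spall. Relative accuracy of two methods for approximating observed Fisher information. In \emph{Data-Driven Modeling, Filtering and Control}, pages 189--211. IET Press, 2019.

\bibitem[Halko et~al.(2011)]{hmt}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53(2):217--288, 2011.

\bibitem[Huang et~al.(2021)]{huang}
Z.~Huang, X.~Lin, W.~Zhang, and Y.~Zhang. Communication-efficient distributed covariance sketch, with application to distributed PCA. \emph{Journal of Machine Learning Research}, 22(80):1--38, 2021.

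\bibitem[Jambulapati and Sidford(2018)]{js}
A.~Jambulapati and A.~Sidford. Efficient $\tilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. In \emph{Symposium on Discrete Algorithms}, 2018.

\bibitem[Janson(1997)]{janson}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Laurent and Massart(2000)]{lm}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28(5):1302--1338, 2000.

\bibitem[Martens and Grosse(2015)]{kfac}
J.~Martens and R.~Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Martens et~al.(2012)]{cp}
J.~Martens, I.~Sutskever, and K.~Swersky. Estimating the Hessian by back-propagating curvature. In \emph{International Conference on Machine Learning}, 2012.

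\bibitem[Meyer et~al.(2021)]{hutchpp}
R.~A. Meyer, C.~Musco, C.~Musco, and D.~P. Woodruff. Hutch++: Optimal stochastic trace estimation. In \emph{Symposium on Simplicity in Algorithms}, 2021.

\bibitem[Pearlmutter(1994)]{pearlmutter}
B.~A. Pearlmutter. Fast exact multiplication by the Hessian. \emph{Neural Computation}, 6(1):147--160, 1994.

\bibitem[Persson et~al.(2022)]{persson}
D.~Persson, A.~Cortinovis, and D.~Kressner. Improved variants of the Hutch++ algorithm for trace estimation. \emph{SIAM Journal on Matrix Analysis and Applications}, 43(3), 2022.

\bibitem[Simchowitz et~al.(2018)]{simchowitz}
M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{Symposium on Theory of Computing}, 2018.

\bibitem[Soen and Sun(2021)]{varfim}
A.~Soen and K.~Sun. On the variance of the Fisher information for deep learning. In \emph{Advances in Neural Information Processing Systems}, 2021.

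\bibitem[Soen and Sun(2024)]{vardiag}
A.~Soen and K.~Sun. Trade-offs of diagonal Fisher information matrix estimators. In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem[Srinivasa et~al.(2020)]{srinivasa}
R.~S. Srinivasa, M.~A. Davenport, and J.~Romberg. Localized sketching for matrix multiplication and ridge regression. arXiv:2003.09097, 2020.

\bibitem[Sun(2025)]{sun25}
K.~Sun. Deterministic bounds and random estimates of metric tensors on neuromanifolds. arXiv:2505.13614, 2025.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\end{thebibliography}
\end{document}
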